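\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\conv}{conv}

\title{A field of values bound on ideal GMRES that is optimal up to a factor of four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liesen and Tich\'y bounded the ideal GMRES approximation of a nonsingular matrix $A$ in terms of the fields of values $\F(A)$ and $\F(A^{-1})$. We determine, up to a factor of at most four, the best dimension-independent bound that these two sets can give. It is the polynomial min-max value on the set of all $z\in\F(A)$ with $1/z\in\F(A^{-1})$. The factor is $2+\theta/\pi$, where $\theta$ is the angle under which this set is seen from the origin, and the coefficient $1/\pi$ cannot be replaced by a smaller one. It follows that the two sets guarantee convergence, uniformly in the dimension, exactly when a Starke-type product $\eta$ is less than one, which allows $0\in\F(A)$. Given upper bounds $\eta<1$ on this product and $\kappa$ on the condition number, the worst-case number of steps per digit is of order $\kappa/(1-\eta)$.
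\end{abstract}

\section{Introduction}

Let $A\in\C^{n\times n}$ be nonsingular, and let the GMRES method~\cite{SaSc} be applied to $Ax=b$ with initial residual $r_0$. Its $k$th residual minimizes the Euclidean norm $\|p(A)r_0\|$ over the set $\pi_k$ of complex polynomials of degree at most $k$ with $p(0)=1$. Hence
\[
\frac{\|r_k\|}{\|r_0\|}\;\le\;\psi_k(A)\equiv\max_{\|v\|=1}\min_{p\in\pi_k}\|p(A)v\|
\;\le\;\varphi_k(A)\equiv\min_{p\in\pi_k}\|p(A)\|,
\]
where $\psi_k$ is the {\em worst-case GMRES} residual norm and $\varphi_k$ is the {\em ideal GMRES} approximation~\cite{GrTr}.

Write $\F(A)\equiv\{\langle Av,v\rangle:\|v\|=1\}$ for the field of values, and $\nu(A)$ and $r(A)$ for the smallest and the largest modulus of its points. Liesen and Tich\'y~\cite{LiTi} proved that
\begin{equation}\label{eq:LT}
\varphi_k(A)\le\left(1-\nu(A)\nu(A^{-1})\right)^{k/2}.
\end{equation}
For $\psi_k$ this is the bound of Starke~\cite{St} and of Eiermann and Ernst~\cite{EiEr}, which sharpens that of Elman~\cite{El}. It uses one number from each of the sets $\F(A)$ and $\F(A^{-1})$, and it is trivial when $0\in\F(A)$.

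The best that can be done with $\F(A)$ alone is known up to a factor of two. For a compact set $S\subset\C$ let
\[
E_k(S)\equiv\min_{p\in\pi_k}\max_{z\in S}|p(z)|.
\]
Crouzeix's conjecture, proved by Jin~\cite{Ji} and by Lorist and Schwenninger~\cite{LoSc}, gives $\varphi_k(A)\le2E_k(\F(A))$. The corresponding convergence factors had been obtained in~\cite{Be,BeGoTy}. Crouzeix and Greenbaum~\cite{CrGr1,CrGr2} added one number from $\F(A^{-1})$ and showed that
\begin{equation}\label{eq:CG}
\varphi_k(A)\le4E_k\left(\{z\in\F(A):|z|\ge1/r(A^{-1})\}\right).
\end{equation}
This can be useful also when $0\in\F(A)$. Approaches to that case that need other information about $A$ are discussed in~\cite{Em}.

Our purpose is to find out how far \eqref{eq:LT} can be improved when both fields of values are known completely. The answer involves the compact set
\[
\X(A)\equiv\{z\ne0:\ z\in\F(A),\ 1/z\in\F(A^{-1})\}.
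\]
It contains the eigenvalues of $A$, and it was used as an eigenvalue inclusion set by Manteuffel and Starke~\cite{MaSt}; see also~\cite{HoSiZa}. It need not be convex or connected. Let $\theta(A)\in[0,2\pi]$ be the Lebesgue measure of the set of arguments of its points. We prove that
\begin{equation}\label{eq:main}
E_k(\X(A))\;\le\;\sup_B\psi_k(B)\;\le\;\sup_B\varphi_k(B)\;\le\;\left(2+\frac{\theta(A)}{\pi}\right)E_k(\X(A)),
\end{equation}
where $B$ runs through the nonsingular matrices of any order with $\F(B)=\F(A)$ and $\F(B^{-1})=\F(A^{-1})$. The factor is at most $4$, and it is less than $3$ if $0\notin\F(A)$. Since $\X(A)$ is contained in the set in \eqref{eq:CG}, the upper bound improves \eqref{eq:CG}, and we will see that the gain in the number of steps can be arbitrarily large.

Section~\ref{sec:proof} contains the proof of \eqref{eq:main}. It follows the double layer potential approach of~\cite{DeDe,CrGr1,CrGr2} and relies on the key lemma of~\cite{LoSc}. The new step is to identify the boundary of $\X(A)$ and to replace the circle in \eqref{eq:CG} by the reciprocal of an arbitrary convex curve. In Section~\ref{sec:const} we show that Crouzeix's constant $2$ does not suffice in \eqref{eq:main}, and that $2+\theta/\pi$ is sharp to first order in $\theta$. In Section~\ref{sec:origin} we determine how far the assumption $0\notin\F(A)$ can be relaxed, and we give matching upper and lower bounds on the order of the number of steps.

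Below, $\D$ is the closed unit disk, and for a matrix $Y$ we write $\re Y=(Y+Y^H)/2$ and $\im Y=(Y-Y^H)/(2i)$.

\section{Proof of the two-sided bound}\label{sec:proof}

For a compact convex set $K$ containing the origin, let
\[
r_t(K)\equiv\max\{s\ge0:se^{it}\in K\},\qquad t\in\mathbb{R},
\]
be its radial function, and put $r_t(A)\equiv r_t(\conv(\F(A)\cup\{0\}))$. Our first observation is that $\X(A)$ depends only on those sides of the two fields of values that face away from the origin. By contrast, \eqref{eq:LT} uses only the sides that face the origin.

\medskip
\begin{lemma}\label{lem:radial}
If $A$ is nonsingular, then
\[
\X(A)=\{se^{it}:\ 0<s\le r_t(A),\ \ 1/s\le r_{-t}(A^{-1})\}.
\]
\end{lemma}

\begin{proof}
The inclusion $\subseteq$ is clear. Let $z=se^{it}$ belong to the set on the right. There is a unit vector $w$ with $\langle A^{-1}w,w\rangle=s'e^{-it}$ and $s'\ge1/s$. The vector $u=A^{-1}w$ satisfies $\|u\|\ge s'$ and
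\[
\frac{\langle Au,u\rangle}{\|u\|^2}=\frac{s'}{\|u\|^2}\,e^{it},\qquad\frac{s'}{\|u\|^2}\le\frac1{s'}\le s.
\]
Thus $z$ lies between this point of $\F(A)$ and the point $r_t(A)e^{it}\in\F(A)$, and $z\in\F(A)$ by convexity. Exchanging $A$ and $A^{-1}$ gives $1/z\in\F(A^{-1})$.
\end{proof}
\medskip

The next lemma is due to Lorist and Schwenninger~\cite[Lemma~1 and Remark~2(ii)]{LoSc}. For completeness we include the proof in the form given in~\cite[Section~2]{CrGr2}.

\medskip
\begin{lemma}\label{lem:LS}
Let $N$ be a measure whose values are positive semidefinite $n\times n$ matrices, with total mass $\rho I$, where $\rho\ge2$. Let $f$ be a measurable function with $|f|\le1$, and let $T\in\C^{n\times n}$. If the matrices $Y_j\equiv\int\bar f^{\,j}\,dN-(T^j)^H$, $j\ge1$, are uniformly bounded and commute with $T$, then $\|T\|\le\rho$.
\end{lemma}

\begin{proof}
Suppose that $\alpha\equiv\|T\|>\rho$. Choose a unit vector $x$ with $T^HTx=\alpha^2x$, and put
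\[
u=\bar f\,Tx-\alpha x,\quad d^2=\int\langle dN\,u,u\rangle,\quad y_j=(T^j)^Hx,\quad m_j=\re\langle Y_jT^jx,x\rangle.
\]
The powers of $T$ are bounded, and so are the $m_j$. By commutativity, $m_j=\re\langle Y_jx,y_j\rangle$ and $m_{j+1}=\re\langle Y_{j+1}Tx,y_j\rangle$. The Cauchy--Schwarz inequality now gives
\begin{align*}
\alpha m_j-m_{j+1}&=(\alpha^2-\alpha)\|y_j\|^2-\re\int\bar f^{\,j}\langle dN\,u,y_j\rangle\\
&\ge(\alpha^2-\alpha)\|y_j\|^2-\sqrt\rho\,d\,\|y_j\|\;\ge\;-\frac{\rho d^2}{4\alpha(\alpha-1)}.
\end{align*}
Multiplying by $\alpha^{-j}$ and summing over $j\ge1$ yields $m_1\ge-\rho d^2/(4\alpha(\alpha-1)^2)$. Expanding $d^2$ we obtain
\[
d^2\le2\rho\alpha^2-2\alpha(m_1+\alpha^2)\le2\alpha^2(\rho-\alpha)+\frac{\rho}{2(\alpha-1)^2}\,d^2<d^2,
\]
because $\rho\le2(\rho-1)^2<2(\alpha-1)^2$. This is a contradiction.
\end{proof}
\medskip

The following theorem implies \eqref{eq:main}, since $\X(A)$ and $\theta(A)$ depend only on the two fields of values.

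\medskip
\begin{theorem}\label{thm:main}
If $A\in\C^{n\times n}$ is nonsingular and $f$ is holomorphic in a neighborhood of $\X(A)$, then
\begin{equation}\label{eq:spectral}
\|f(A)\|\le\left(2+\frac{\theta(A)}{\pi}\right)\max_{z\in\X(A)}|f(z)|.
\end{equation}
In particular, for all $k\ge1$,
\begin{equation}\label{eq:upper}
\varphi_k(A)\le\left(2+\frac{\theta(A)}{\pi}\right)E_k(\X(A)).
\end{equation}
Conversely, for each $k\ge1$ there is a nonsingular matrix $B$ of order at most $n+2k+1$ with $\F(B^{\pm1})=\F(A^{\pm1})$, $\|B^{\pm1}\|=\|A^{\pm1}\|$, and $\psi_k(B)\ge E_k(\X(A))$.
\end{theorem}

\begin{proof}
For $\varepsilon>0$ let
\[
K=\conv(\F(A)\cup\{0\})+\varepsilon\D,\qquad L=\conv(\F(A^{-1})\cup\{0\})+\varepsilon\D.
\]
These convex sets have $C^1$ boundaries and contain the origin in their interiors. Hence $a(t)=1/r_{-t}(L)$ and $b(t)=r_t(K)$ are positive $C^1$ functions on $\mathbb{R}/2\pi\mathbb{Z}$. By Lemma~\ref{lem:radial}, the compact sets
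\[
X_\varepsilon=\{se^{it}:a(t)\le s\le b(t)\}
\]
decrease to $\X(A)$ as $\varepsilon\downarrow0$. By compactness, their sets of arguments decrease to that of $\X(A)$, so that the measures $\theta_\varepsilon$ of these sets tend to $\theta(A)$. For small $\varepsilon$ the function $f$ is holomorphic near $X_\varepsilon$, and its maximum modulus on $X_\varepsilon$ tends to that on $\X(A)$. It therefore suffices to show that $\|f(A)\|\le2+\theta_\varepsilon/\pi$ when $|f|\le1$ on $X_\varepsilon$.

Each eigenvalue $se^{it}$ of $A$ satisfies $a(t)<s<b(t)$. Let $\Theta$ be the union of the finitely many components of $\{t:a(t)<b(t)\}$ that contain the argument of an eigenvalue. Let $\Gamma$ consist of the {\em outer} arcs $b(t)e^{it}$, with $t\in\Theta$ increasing, and the {\em inner} arcs $a(t)e^{it}$, with $t\in\Theta$ decreasing. Since $a=b$ at the endpoints of $\Theta$, if there are any, $\Gamma$ is a cycle. It winds once around each eigenvalue and does not wind around any point outside $X_\varepsilon$. Thus Cauchy's formula for $g(A)$ holds on $\Gamma$ for every $g$ holomorphic near $X_\varepsilon$. In particular, with $R_\sigma=(\sigma I-A)^{-1}$, the Hermitian matrix measure
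\[
d\mu=\frac1\pi\im\left(R_\sigma\,d\sigma\right),\qquad\sigma\in\Gamma,
\]
has total mass $2I$.

On the outer arcs we have $d\sigma=i\xi\,|d\sigma|$, where $\xi$ is the outward unit normal of $K$. Since $\F(A)\subseteq K$,
\[
\pi\,d\mu=R_\sigma^H\,\re\left(\bar\xi(\sigma I-A)\right)R_\sigma\,|d\sigma|\succeq0.
\]
On the inner arcs, $\tau=1/\sigma$ runs counterclockwise along $\partial L$. The same computation for $A^{-1}$ and $L$ gives $\im((\tau I-A^{-1})^{-1}d\tau)\succeq0$. Moreover,
\[
(\tau I-A^{-1})^{-1}d\tau=R_\sigma\,d\sigma-\frac{d\sigma}{\sigma}\,I\qquad\mbox{and}\qquad-\im\frac{d\sigma}{\sigma}=|dt|.
\]
Let $d\lambda=|dt|/\pi$ on the inner arcs and $d\lambda=0$ on the outer arcs. We have shown that $dN=d\mu+I\,d\lambda$ is positive semidefinite. Its total mass is $\rho I$ with $\rho=2+|\Theta|/\pi\le2+\theta_\varepsilon/\pi$. By Cauchy's formula for $f^j$,
\[
\int_\Gamma\bar f^{\,j}\,dN-(f(A)^j)^H=\frac1{2\pi i}\int_\Gamma\bar f^{\,j}R_\sigma\,d\sigma+\left(\int_\Gamma\bar f^{\,j}\,d\lambda\right)I.
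\]
These matrices commute with $f(A)$ and are bounded uniformly in $j$. Lemma~\ref{lem:LS} gives $\|f(A)\|\le\rho$, which proves \eqref{eq:spectral} and \eqref{eq:upper}.

For the converse, let $S\subset\C\setminus\{0\}$ be compact and nonempty. The problem defining $E_k(S)$ has $2k$ real parameters, so its value does not change when $S$ is replaced by a suitable subset of at most $2k+1$ points~\cite{RiSh}. Moreover, $\psi_k=\varphi_k$ for normal matrices~\cite{GrGu,Jo}. Hence there is a diagonal matrix $\Lambda$ of order at most $2k+1$, with diagonal entries in $S$, such that
\begin{equation}\label{eq:normal}
\psi_k(\Lambda)=E_k(S).
\end{equation}
For $S=\X(A)$ we have $\F(\Lambda^{\pm1})\subseteq\F(A^{\pm1})$ and $\|\Lambda^{\pm1}\|\le\|A^{\pm1}\|$. Thus $B=A\oplus\Lambda$ has the required properties.
\end{proof}
\medskip

Consequently, every bound on $\psi_k$ or $\varphi_k$ that holds in all dimensions and depends only on $\F(A^{\pm1})$ and $\|A^{\pm1}\|$ is at least $E_k(\X(A))$. This applies to Elman's bound, to \eqref{eq:LT} and \eqref{eq:CG}, and to the disk and circular segment bounds discussed in~\cite[Section~3]{LiTi}. These bounds can be far from that limit.

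\medskip
\begin{example}\rm
Let $A=\mathrm{diag}(1,\frac12+im,\frac12-im)$ with $m>1$. The eigenvalues lie on a circle that encloses the origin. Inversion exchanges the inside and the outside of such circles, so the reciprocals of the points of $\F(A^{-1})$ lie on or outside this circle. The triangle $\F(A)$ lies inside it, except for its vertices. Hence $\X(A)$ consists of the three eigenvalues, and the bound \eqref{eq:upper} is zero for $k=3$.

On the other hand, $\nu(A)\nu(A^{-1})=1/(4m^2+1)$, so that \eqref{eq:LT} needs order $m^2$ steps to reach $1/2$ as $m\to\infty$. The set in \eqref{eq:CG} contains the segments $\frac12\pm i[1,m]$. The substitution $y=(z-\frac12)^2$ shows that their Green's function is $O(1/m)$ at the origin. By the Bernstein--Walsh inequality, \eqref{eq:CG} needs at least order $m$ steps.
\end{example}

\section{Notes about the constant}\label{sec:const}

It is natural to ask whether the term $\theta(A)/\pi$ is an artifact of the proof. It is not, even for GMRES itself and for real matrices with positive definite symmetric part.

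\medskip
\begin{theorem}\label{thm:const}
For every $0\le c<1/\pi$ there are a step $k$ and real matrices $A$ of order $k+1$, with positive definite symmetric part and arbitrarily small $\theta(A)$, such that
\[
\psi_k(A)>(2+c\,\theta(A))\,E_k(\X(A)).
\]
\end{theorem}

\begin{proof}
Fix $0<\delta<1/\pi-c$. The function $h(t)=\max\{0,-\cos t\}$ is even and continuous, and its mean value is $1/\pi$. By Fej\'er's theorem there are $k\ge2$ and real $a_1,\dots,a_k$ with
\begin{equation}\label{eq:fejer}
\Big|h(t)-\frac1\pi-\sum_{j=1}^ka_j\cos jt\Big|\le\delta\quad\mbox{for all $t$}.
\end{equation}
Let $C$ be Crabb's matrix~\cite{Cra}, which acts on the standard basis $e_0,\dots,e_k$ by $Ce_{j-1}=w_je_j$ and $Ce_k=0$, where $w_1=w_k=\sqrt2$ and all other $w_j$ equal $1$. It is unitarily similar to $e^{it}C$ for every $t$. The unit vector
\[
v=k^{-1/2}\,[2^{-1/2},1,\dots,1,2^{-1/2}]^T
\]
satisfies $(\re C)v=v$ and $\langle C^2v,v\rangle=1-1/k$. By the Perron--Frobenius theorem, $1$ is the largest eigenvalue of $\re C$, and it is simple. In particular, $\F(C)=\D$.

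We take $A=I+\varepsilon C$ with small $\varepsilon>0$. Then $\F(A)=1+\varepsilon\D$, so that $\re A$ is positive definite and $\theta(A)\le2\arcsin\varepsilon$. In what follows $k$ and the $a_j$ are fixed, and all error terms are uniform in $t$.

Substitute $z=1+\varepsilon u$, and write $p\in\pi_k$ as $\sum_jc_ju^j$, where $\sum_jc_j(-\varepsilon)^{-j}=1$. Then $\|p(A)e_0\|^2=|c_0|^2+2\sum_{j=1}^{k-1}|c_j|^2+4|c_k|^2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:crabb}
\psi_k(A)\ge\Big(1+\frac12\sum_{j=1}^{k-1}\varepsilon^{-2j}+\frac14\varepsilon^{-2k}\Big)^{-1/2}=2\varepsilon^k\left(1+O(\varepsilon^2)\right).
\end{equation}

Next let $z=1+\varepsilon u\in\X(A)$, where $u=se^{it}$ and $0\le s\le1$. The number $(1-1/z)/\varepsilon=u-\varepsilon u^2+O(\varepsilon^2)$ lies in the field of values of $(I-A^{-1})/\varepsilon=C-\varepsilon C^2+O(\varepsilon^2)$. We multiply by $e^{-it}$, take real parts, and replace $C$ by $e^{it}C$. The first order expansion of a simple eigenvalue then yields
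\begin{align*}
s-\varepsilon s^2\cos t&\le\lambda_{\max}\left(\re(C-\varepsilon e^{it}C^2)\right)+O(\varepsilon^2)\\
&=1-\varepsilon(1-1/k)\cos t+O(\varepsilon^2).
\end{align*}
Equivalently, $(1-s)(1-\varepsilon(1+s)\cos t)\ge-(\varepsilon/k)\cos t-O(\varepsilon^2)$. Together with $s\le1$ this shows that, for some constant $M$,
\[
s\le s_\varepsilon(t)\equiv1-\varepsilon h(t)/k+M\varepsilon^2.
\]
Consider $P(u)=u^k+\varepsilon\sum_{j=1}^ka_ju^{k-j}$. On the closed curve $u=s_\varepsilon(t)e^{it}$ we get from \eqref{eq:fejer} that
\[
|P(u)|=1-\varepsilon h(t)+\varepsilon\sum_{j=1}^ka_j\cos jt+O(\varepsilon^2)\le1-\Big(\frac1\pi-\delta\Big)\varepsilon+O(\varepsilon^2).
\]
By the maximum principle this bound also holds inside the curve. At the point corresponding to $z=0$ we have $|P(-1/\varepsilon)|=\varepsilon^{-k}(1+O(\varepsilon^2))$. Therefore
\[
E_k(\X(A))\le\varepsilon^k\left(1-(1/\pi-\delta)\varepsilon+O(\varepsilon^2)\right),
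\]
and
\[
(2+c\,\theta(A))\,E_k(\X(A))\le2\varepsilon^k\left(1-(1/\pi-\delta-c)\varepsilon+O(\varepsilon^2)\right).
\]
For small $\varepsilon$ this is less than the right hand side of \eqref{eq:crabb}.
\end{proof}
\medskip

For larger angles, a Jordan block gives an explicit lower bound on the constant in \eqref{eq:spectral}. It also shows what becomes of the disk bound when both fields of values lie in a disk.

\medskip
\begin{example}\label{ex:jordan}\rm
For $0<\phi<\pi$ and $\varrho=2\sin(\phi/2)$ let
\[
A=\begin{bmatrix}1&2\varrho\\0&1\end{bmatrix},\qquad\mbox{so that}\qquad\F(A)=\F(A^{-1})=1+\varrho\D.
\]
The set $\X(A)$ is bounded by two circular arcs with endpoints $e^{\pm i\phi}$, and $\theta(A)=2\phi$. The map $w(z)=(z-e^{i\phi})/(1-e^{i\phi}z)$ satisfies $w(1/z)=1/w(z)$. It sends the circle $|z-1|=\varrho$ to the line through the origin with respect to which $w(1)=1$ and $w(\infty)=-e^{-i\phi}$ are mirror images. Hence it maps $\X(A)$ onto the sector $|\arg w|\le(\pi-\phi)/2$.

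With $q=\pi/(\pi-\phi)$, the function $f=(w^q-1)/(w^q+1)$ maps $\X(A)$ onto $\D$, and by Mergelyan's theorem it is a uniform limit of polynomials on $\X(A)$. We have $f(1)=0$ and $|f'(1)|=q\cos(\phi/2)/\varrho$. Thus, for each $0<\theta<2\pi$, the constant in \eqref{eq:spectral} cannot be smaller than
\[
\|f(A)\|=\frac{2\cos(\theta/4)}{1-\theta/(2\pi)}.
\]
As $\varrho\uparrow1$ this tends to $3\sqrt3/2$. The best constant in \eqref{eq:spectral} for the class of all matrices with $0\notin\F(A)$ therefore lies between $2.598$ and $3$.

The function $(-w)^{\pi/(\pi+\phi)}$ maps the complement of $\X(A)$ onto the right half-plane, and it sends $0$ and $\infty$ to $\exp(\pm i\pi\phi/(\pi+\phi))$. Hence
\[
\lim_{k\to\infty}E_k(\X(A))^{1/k}=\sin\frac{\pi\phi}{\pi+\phi}.
\]
By Theorem~\ref{thm:main}, this is the optimal convergence factor for the class of all matrices $B$ with $\F(B),\F(B^{-1})\subseteq1+\varrho\D$. It is less than one for all $\varrho<2$. For the matrix $A$, the bound \eqref{eq:LT} and the disk bound are trivial when $\varrho\ge1$. The bound \eqref{eq:CG} is trivial when $\varrho\ge\sqrt2$, since its set then surrounds the origin.
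\end{example}
\medskip

Finally, $4$ is the best constant in \eqref{eq:spectral} that is valid for all nonsingular matrices. To see this we use a test matrix of a type familiar from the study of the annulus as a spectral set,
\[
A=A^{-1}=\begin{bmatrix}0&s\\1/s&0\end{bmatrix},\qquad R\equiv r(A)=\frac{s+1/s}{2},\qquad s>1.
\]
For $f(z)=z+1/z$ we have $\|f(A)\|=2s$, while $|f|\le R+1/R$ on $\X(A)\subseteq\{1/R\le|z|\le R\}$. The quotient tends to $4$ as $s\to\infty$. This example concerns \eqref{eq:spectral} only. We have not determined the best constants in \eqref{eq:spectral} or \eqref{eq:upper} for a fixed angle $0<\theta<2\pi$.

\section{Notes about fields of values that contain the origin}\label{sec:origin}

Example~\ref{ex:jordan} shows that the two fields of values can force convergence although they contain the origin. To describe exactly when this happens, define
\[
\eta(A)\equiv\inf_t\;r_t(A)\,r_{-t}(A^{-1}).
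\]
If the origin is not an interior point of $\F(A)$, then $\eta(A)=0$. Otherwise, the choice $t=\pi$ gives
\[
\eta(A)\le\lambda_{\min}(\re A)\,\lambda_{\min}(\re A^{-1}),
\]
where both factors are negative. For a real matrix with positive definite symmetric part, the product on the right is the quantity $\nu(A)\nu(A^{-1})$ in \eqref{eq:LT}. The next theorem shows that this product remains useful in the indefinite case as long as it is less than one. We write $\kappa(A)=\|A\|\|A^{-1}\|$.

\medskip
\begin{theorem}\label{thm:eta}
There are absolute constants $c_1,c_2>0$ such that the following statements hold for all $k\ge1$.
\begin{enumerate}
\item[\rm(i)] If $A$ is nonsingular and $\eta(A)\ge1$, then $\psi_k(B)=1$ for some nonsingular matrix $B$ with $\F(B^{\pm1})=\F(A^{\pm1})$.
\item[\rm(ii)] If $A$ is nonsingular and $\eta(A)<1$, then
\[
\varphi_k(A)\le84\exp\left(-c_1k\,\frac{1-\eta(A)}{\kappa(A)}\right).
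\]
\item[\rm(iii)] If $0\le\eta<1\le\kappa$, then there is a nonsingular diagonal matrix $A$ with $\eta(A)\le\eta$, $\kappa(A)\le\kappa$, and
\[
\psi_k(A)\ge\exp\left(-c_2k\,\frac{1-\eta}{\kappa}\right).
\]
\end{enumerate}
\end{theorem}
\medskip

The proof uses some classical facts about the conformal map $\Phi_Z$ from the exterior of a continuum $Z$ onto the exterior of $\D$, with $\Phi_Z(\infty)=\infty$. Suppose that the origin lies in the exterior of $Z$. The Bernstein--Walsh inequality gives $E_k(Z)\ge|\Phi_Z(0)|^{-k}$. If $Z$ is bounded by a Jordan curve whose tangent angle has total variation $V$, then its Faber polynomials satisfy $|F_k|\le V/\pi$ on $Z$; see~\cite[Chapter~I, \S6]{Ga}. If $V\le10\pi$, the maximum principle thus gives $|F_k(0)-\Phi_Z(0)^k|\le11$. Using the polynomial $F_k/F_k(0)$ when $|\Phi_Z(0)|^k\ge21$, and the polynomial $1$ otherwise, we obtain
\begin{equation}\label{eq:faber}
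E_k(Z)\le21\,|\Phi_Z(0)|^{-k}.
\end{equation}
For a convex set $Q$, the Schwarz--Christoffel formula for $\Psi=\Phi_Q^{-1}$ reads $|\Psi'(w)|=\mathrm{cap}(Q)\exp\int\log|1-\xi/w|^2\,dm(\xi)$, where $m$ is a probability measure on the unit circle with mean zero. Jensen's inequality gives $|\Psi'|\le2\,\mathrm{cap}(Q)$, and therefore
\begin{equation}\label{eq:convex}
|\Phi_Q(z)|\ge1+\frac{\mathrm{dist}(z,Q)}{2\,\mathrm{cap}(Q)},\qquad z\notin Q.
\end{equation}

\medskip
\begin{proof}
(i) Here the origin is an interior point of $\F(A)$, and $\partial\F(A)\subseteq\X(A)$ by Lemma~\ref{lem:radial}. The maximum principle gives $E_k(\X(A))=1$, and Theorem~\ref{thm:main} provides $B$.

(ii) We first enclose $\X(A)$ in a Jordan region. Put $R=\|A\|$, $R'=\|A^{-1}\|$, and $c=((1+\eta(A))/2)^{1/2}$. For $0<\varepsilon\le1$ consider
\[
K=\conv(\F(A)\cup\varepsilon R\,\D),\qquad L=\conv(\F(A^{-1})\cup\varepsilon R'\,\D).
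\]
The number $\min_tr_t(K)r_{-t}(L)$ depends continuously on $\varepsilon$. It decreases to $\eta(A)$ as $\varepsilon\downarrow0$, and it equals $RR'\ge1$ for $\varepsilon=1$. We fix $\varepsilon$ so that it equals $c^2$. Multiplying $A$ by a nonzero scalar changes none of $\varphi_k$, $\eta$ and $\kappa$. We may thus assume that the minimum is attained at $t=0$, and that $r_0(K)=r_0(L)=c$.

Supporting lines at the point $c$ give $K\subseteq\Pi_\beta$ and $L\subseteq\Pi_{\beta'}$, where
\[
\Pi_\beta=\{z:\re(e^{-i\beta}(z-c))\le0\},\qquad|\beta|,|\beta'|<\pi/2.
\]
For $t$ near zero it follows that
\[
c^2\le r_t(K)\,r_{-t}(L)\le\frac{c^2\cos\beta\cos\beta'}{\cos(t-\beta)\cos(t+\beta')}.
\]
The denominator therefore has a local maximum at $t=0$, which forces $\beta'=\beta$. Write $\Pi=\Pi_\beta$ and $d=c\cos\beta$. The inequality $c^2\le r_t(K)r_{-t}(L)$ at $t=\pm\beta$ shows that $dR$ and $dR'$ are at least $c^2\ge1/2$. Now let
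\[
Q=\Pi\cap3R\,\D,\qquad Q'=\Pi\cap3R'\,\D,\qquad Z=\{z\in Q\setminus\{0\}:1/z\in Q'\}\supseteq\X(A).
\]
Both $r_t(Q)$ and $r_{-t}(Q')$ are at least $d$. If $r_t(Q)=3R$ or $r_{-t}(Q')=3R'$, their product is thus at least $3/2$. For any other $t\in[-\pi,\pi]$ we have $|t|<\pi/2-|\beta|$, and the product equals
\[
\frac{d^2}{\cos(t-\beta)\cos(t+\beta)}=\frac{d^2}{\cos^2\beta-\sin^2t}.
\]
This expression is an upper bound on the product for all $|t|<\pi/2-|\beta|$. Define $t_0\in(0,\pi/2-|\beta|)$ by $\sin^2t_0=\cos^2\beta-d^2$. Then the product is less than, equal to, or greater than $1$ according as $|t|$ is less than, equal to, or greater than $t_0$. Hence $Z$ is a closed Jordan region with $0\notin Z$. Its boundary consists of an arc of $\partial Q$ and the reciprocal of an arc of $\partial Q'$. The tangent angle varies by at most $2\pi$ on the first arc, by at most $2\pi+4\pi$ on the second, and by at most $\pi$ at each of the two junctions. Thus \eqref{eq:faber} applies, and \eqref{eq:upper} gives $\varphi_k(A)\le84\,|\Phi_Z(0)|^{-k}$.

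It remains to estimate $|\Phi_Z(0)|$. Let $G$ be the complement of $Z$ in the Riemann sphere. Let $d_G$ be its hyperbolic distance, normalized so that in the unit disk the distance between $0$ and $x\in(0,1)$ is $\log\frac{1+x}{1-x}$. Hyperbolic distances do not increase when the domain is enlarged. Put $h=((1-c)/(1+c))^{1/2}$, so that
\[
h^2\ge(1-\eta(A))/8,\qquad h\le c\le\min\{R,R'\}.
\]
Since $1\notin\Pi$, the map $\zeta=(1+z)/(1-z)$ sends $\Pi\cup\{\infty\}$ onto a bounded disk, whose boundary passes through $-1$ and $h^{-2}$. This disk has the form $|\zeta|^2+\re(\bar\alpha\zeta)\le h^{-2}$ for some $\alpha\in\C$. Replacing $z$ by $1/z$ replaces $\zeta$ by $-\zeta$. Adding the two inequalities gives $|\zeta|\le1/h$ for $z\in Z$. Hence $G$ contains the disk
\[
\Delta=\{z:|1-z|<h|1+z|\}.
\]
The point $z_1=1+he^{i\beta}$ satisfies $|1-z_1|\le\frac12h|1+z_1|$, so comparison with $\Delta$ gives $d_G(1,z_1)\le\log3$. Moreover, $\mathrm{dist}(z_1,Q)\ge h$ and $\mathrm{cap}(Q)\le3R$. Comparison with the exterior of $Q$ and \eqref{eq:convex} give
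\[
d_G(z_1,\infty)\le\log(1+12R/h)\le\log(13R/h).
\]
Thus $d_G(1,\infty)\le\log(39R/h)$. The same argument in the variable $1/z$ yields $d_G(1,0)\le\log(39R'/h)$. Altogether,
\[
\log|\Phi_Z(0)|\ge2\,\frac{|\Phi_Z(0)|-1}{|\Phi_Z(0)|+1}=2e^{-d_G(0,\infty)}\ge\frac{2h^2}{39^2RR'}\ge\frac{1-\eta(A)}{78^2\,\kappa(A)},
\]
which proves (ii).

(iii) Let $\phi=\arccos\sqrt\eta\in(0,\pi/2]$, $R=\sqrt\kappa$, and
\[
Z=\{e^{it}:\phi\le|t|\le\pi\}\cup\{z:\re z\le0,\ 1/R\le|z|\le R\}.
\]
This set is invariant under $z\mapsto1/z$ and lies in the half-plane $\re z\le\sqrt\eta$. Every diagonal matrix $A$ with diagonal entries in $Z$ therefore has $\eta(A)\le\eta$ and $\kappa(A)\le\kappa$. By \eqref{eq:normal}, one such matrix satisfies $\psi_k(A)=E_k(Z)\ge|\Phi_Z(0)|^{-k}$.

The complement $G$ of $Z$ in the sphere is simply connected, and it is symmetric with respect to the real axis and the unit circle. Map it conformally onto the open unit disk so that $1$ goes to $0$ with negative derivative. Then $G_0=G\cap\{|z|<1\}$ goes to the right half-disk, the arc $J=\{e^{it}:|t|<\phi\}$ goes to its diameter, and $0,\infty$ go to points $x,-x$ with $0<x<1$. In the half-disk, the harmonic measure of the semicircle at $x$ is $\frac4\pi\arctan x$. If $\omega(z)$ denotes the harmonic measure of $J$ in $G_0$, we thus have $\omega(0)=1-\frac4\pi\arctan x$, and
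\[
|\Phi_Z(0)|^{-1}=\frac{2x}{1+x^2}=\cos\frac{\pi\omega(0)}2.
\]
Extended by zero, $\omega$ is subharmonic in the open unit disk. Comparison with the Poisson integral gives $\omega(0)\le\phi/\pi\le1/2$, and $\omega(z)\le3\phi/\pi$ for $|z|\le1/2$. If $R\ge8$, the half-disk $\{z:|z+1/R|<1/4,\ \re z>-1/R\}$ contains the origin and lies in $|z|\le1/2$, and $\omega$ vanishes on its diameter. Hence
\[
\omega(0)\le\frac{3\phi}\pi\cdot\frac4\pi\arctan\frac4R\le\frac{5\phi}R.
\]
For $R<8$ the final bound follows from $\omega(0)\le\phi/\pi$. Using $-\log\cos y\le y^2$ for $0\le y\le\pi/4$, and $\phi\le\frac\pi2\sin\phi$, we conclude that
\[
\log|\Phi_Z(0)|\le\frac{25\pi^4}{16}\cdot\frac{1-\eta}{\kappa},
\]
which proves (iii).
\end{proof}
\medskip

We have made no attempt to optimize $c_1$ and $c_2$. Parts (ii) and (iii) show that, over all matrices with $\eta(A)\le\eta<1$ and $\kappa(A)\le\kappa$, the largest number of steps that worst-case or ideal GMRES needs to reach a tolerance $0<\delta\le1/2$ is
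\[
\frac{\kappa}{1-\eta}\,\log\frac1\delta
\]
up to absolute constant factors. By part (i), when $\eta(A)\ge1$ the two fields of values give no nontrivial dimension-independent bound at any step.

\begin{thebibliography}{99}

\bibitem{Be} {\sc B. Beckermann}, {\em Image num\'erique, GMRES et polyn\^omes de Faber}, C. R. Math. Acad. Sci. Paris, 340 (2005), pp.~855--860.

\bibitem{BeGoTy} {\sc B. Beckermann, S. A. Goreinov, and E. E. Tyrtyshnikov}, {\em Some remarks on the Elman estimate for GMRES}, SIAM J. Matrix Anal. Appl., 27 (2005), pp.~772--778.

\bibitem{Cra} {\sc M. J. Crabb}, {\em The powers of an operator of numerical radius one}, Michigan Math. J., 18 (1971), pp.~253--256.

\bibitem{CrGr1} {\sc M. Crouzeix and A. Greenbaum}, {\em Spectral sets: Numerical range and beyond}, SIAM J. Matrix Anal. Appl., 40 (2019), pp.~1087--1101.

\bibitem{CrGr2} {\sc M. Crouzeix and A. Greenbaum}, {\em Update to: Spectral sets: Numerical range and beyond}, arXiv:2609.22460, 2026.

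\bibitem{DeDe} {\sc B. Delyon and F. Delyon}, {\em Generalization of von Neumann's spectral sets and integral representation of operators}, Bull. Soc. Math. France, 127 (1999), pp.~25--41.

\bibitem{EiEr} {\sc M. Eiermann and O. G. Ernst}, {\em Geometric aspects of the theory of Krylov subspace methods}, Acta Numer., 10 (2001), pp.~251--312.

\bibitem{El} {\sc H. C. Elman}, {\em Iterative Methods for Large Sparse Nonsymmetric Systems of Linear Equations}, PhD thesis, Yale University, 1982.

\bibitem{Em} {\sc M. Embree}, {\em Extending Elman's bound for GMRES}, arXiv:2312.15022.

\bibitem{Ga} {\sc D. Gaier}, {\em Lectures on Complex Approximation}, Birkh\"auser, Boston, 1987.

\bibitem{GrGu} {\sc A. Greenbaum and L. Gurvits}, {\em Max-min properties of matrix factor norms}, SIAM J. Sci. Comput., 15 (1994), pp.~348--358.

\bibitem{GrTr} {\sc A. Greenbaum and L. N. Trefethen}, {\em GMRES/CR and Arnoldi/Lanczos as matrix approximation problems}, SIAM J. Sci. Comput., 15 (1994), pp.~359--368.

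\bibitem{HoSiZa} {\sc M. E. Hochstenbach, D. A. Singer, and P. F. Zachlin}, {\em Eigenvalue inclusion regions from inverses of shifted matrices}, Linear Algebra Appl., 429 (2008), pp.~2481--2496.

\bibitem{Ji} {\sc S. Jin}, {\em The numerical range is a 2-spectral set}, Preprints.org, 202607.1919, 2026.

\bibitem{Jo} {\sc W. Joubert}, {\em A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems}, SIAM J. Sci. Comput., 15 (1994), pp.~427--439.

\bibitem{LiTi} {\sc J. Liesen and P. Tich\'y}, {\em The field of values bounds on ideal GMRES}, arXiv:1211.5969.

\bibitem{LoSc} {\sc E. Lorist and F. Schwenninger}, {\em A solution to Crouzeix's conjecture}, arXiv:2608.03841v2, 2026.

\bibitem{MaSt} {\sc T. A. Manteuffel and G. Starke}, {\em On hybrid iterative methods for nonsymmetric systems of linear equations}, Numer. Math., 73 (1996), pp.~489--506.

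\bibitem{RiSh} {\sc T. J. Rivlin and H. S. Shapiro}, {\em A unified approach to certain problems of approximation and minimization}, J. Soc. Indust. Appl. Math., 9 (1961), pp.~670--699.

\bibitem{SaSc} {\sc Y. Saad and M. H. Schultz}, {\em GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems}, SIAM J. Sci. Statist. Comput., 7 (1986), pp.~856--869.

\bibitem{St} {\sc G. Starke}, {\em Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems}, Numer. Math., 78 (1997), pp.~103--117.

\end{thebibliography}
\end{document}
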